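# Rank-one Fredholm networks for function approximation and the cost of bounded tensor rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fredholm networks are trained over parameter functions of fixed tensor-train rank. We show that, for ridge kernels, rank one already gives universal approximation unless the activation function is an exponential polynomial, in which case no fixed rank does. For sigmoidal activation functions in $d$ variables, we determine the approximation rates on Sobolev classes under an $L^1$ bound on the parameter function. The rates are the same for every fixed rank, and the rank constraint costs exactly $d(d-1)$ derivatives.

## 1. Introduction

The approximation properties of shallow neural networks with freely chosen neurons are well understood. A continuous activation function is universal exactly when it is not a polynomial [1], and the weights may be confined to a small neighbourhood of zero [2]. Since the work of Barron [3], quantitative results are usually stated in terms of the $\ell^1$ norm $R$ of the outer coefficients. For the Heaviside function in $d$ variables, Yang and Zhou [4] obtained the rate $R^{-m/(m_0-m)}$ for Hölder smoothness $m<m_0=(d+1)/2$. Mao, Siegel, and Xu [5] showed that bounded $R$ suffices for arbitrary accuracy on the unit ball of $H^{m_0}$.

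Gelß, Issagali, and Kornhuber [6] replace the sum over neurons by an integral against a parameter function $u$ of $d+1$ variables. To train such a *Fredholm network*, they restrict $u$ to tensor trains of prescribed rank, and they report competitive results with ranks 10 and 20. Tensor trains of fixed rank form a closed, nowhere dense subset of $L^2$. We therefore ask which functions are lost by this restriction.

For the usual ridge kernels, none are lost, even if $u$ is a single product of univariate functions. The exceptional activation functions are the exponential polynomials (Theorem 3.1). For the Heaviside and logistic functions, one can even freeze $d$ generic factors and train only the factor belonging to the bias (Proposition 3.3).

What the restriction changes is the size of $u$. For sigmoidal activation functions and every fixed rank, the critical smoothness moves from $m_0$ to
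$$m^*=\frac{d+1}{2}+d(d-1).$$
We prove matching upper and lower bounds below, at, and above this threshold (Theorem 4.1). With the $L^2$ penalty used in [6], a fixed rank rules out every algebraic rate in the regularization parameter (Proposition 4.7).

In related work on tensor formats, accuracy is gained by increasing the ranks [7, 8] or the number of composed tensor trains [9]. Here the rank is fixed, and a single linear operator is applied. Williams et al. [10] proved universality for random weights and trained biases. Their biases depend on the weights of each neuron, which a product structure excludes. To our knowledge, approximation by ridge integrals with parameter functions of fixed rank has not been analysed before.

Section 2 states the two problems we address, Section 3 settles universality, and Section 4 establishes the rates. Section 5 discusses consequences and limitations. An approximate factorization needed for the lower bounds is derived in the Appendix.

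## 2. Fredholm networks of bounded rank

### 2.1. Architecture

Let $d\ge2$ and $s=d+1$. Let $X\subset\mathbb R^d$ be a compact hypercube with nonempty interior, and let $Q=Q_1\times\dots\times Q_s$ be a product of closed intervals with $0\in\operatorname{int}Q$. Omitting the normalization by $|Q|$, the Fredholm network with parameter function $u\in L^1(Q)$ is
$$\mathcal Gu(x)=\int_Q\sigma(w\cdot x+b)\,u(\eta)\,d\eta,\qquad \eta=(w,b).$$
The activation function $\sigma$ is Borel measurable and locally bounded, and it is bounded if $Q$ is unbounded. Then $\mathcal G\colon L^1(Q)\to C(X)$ is a bounded operator.

We denote by $\mathcal T_r$ the set of functional tensor trains
$$u(\eta)=U_1(\eta_1)U_2(\eta_2)\cdots U_s(\eta_s),$$
where the cores $U_k$ are real matrices of sizes $1\times r,\ r\times r,\dots,\ r\times1$ with entries in $L^1(Q_k)$. In particular, $\mathcal T_1$ consists of the products $u_1\otimes\dots\otimes u_s$.

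We write $\|\cdot\|_X$ for the norm of $L^2(X)$, $\|\cdot\|_p$ for $L^p$ norms in the parameters, and $|\cdot|$ for Euclidean norms. The space $H^m(X)$, $m>0$, consists of restrictions from $H^m(\mathbb R^d)$. For a function $v$ on $\mathbb R^n$, the dilation $D_\lambda v=\lambda^{-n}v(\cdot/\lambda)$ preserves the integral and the $L^1$ norm. A point $x$ is called *regular* if none of its components vanishes. Bounded pointwise convergence at regular points implies convergence in $L^2(X)$.

### 2.2. Approximation problems

**Problem 2.1.** *For which $\sigma$ and $r$ is $\mathcal G(\mathcal T_r)$ dense in $C(X)$?*

We call $\sigma$ *sigmoidal* if it is nondecreasing with limits $0$ and $1$ at $-\infty$ and $+\infty$. The Heaviside function $H$ and the logistic function are examples. For such $\sigma$, sampling $N$ neurons from the density $|u|/\|u\|_1$ reproduces $\mathcal Gu$ with root mean square error $O(\|u\|_1N^{-1/2})$. This motivates a quantitative version of Problem 2.1.

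**Problem 2.2.** *For fixed $r$ and $m$, determine the behaviour as $R\to\infty$ of*
$$E_r(m,R)=\sup_{\|F\|_{H^m(X)}\le1}\ \inf\{\|F-\mathcal Gu\|_X:\ u\in\mathcal T_r,\ \|u\|_1\le R\}.$$

We study Problem 2.2 in the two cases
$$\text{a) }\ \sigma=H,\ Q\text{ arbitrary},\qquad\qquad\text{b) }\ \sigma\text{ sigmoidal},\ Q=\mathbb R^s.\tag{1}$$
Let $\mathcal H$ denote the operator $\mathcal G$ for $\sigma=H$ and $Q=\mathbb R^s$. It satisfies $\mathcal HD_\lambda=\mathcal H$. The usual reduction of sigmoidal functions to $H$, cf. [11], respects the rank.

**Proposition 2.3.** *In both cases of (1), $E_r(m,R)$ has the same value as for $\mathcal H$.*

*Proof.* Let $u$ be a tensor train on $\mathbb R^s$. In case a), $\mathcal G(1_QD_\lambda u)\to\mathcal Hu$ as $\lambda\to0$. In case b), $\mathcal GD_\lambda u\to\mathcal Hu$ as $\lambda\to\infty$. Conversely, $\sigma=\int H(\cdot-y)\,d\nu(y)$ almost everywhere for a probability measure $\nu$. For $u$ on $Q$, extended by zero, this gives
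$$\mathcal Gu=\mathcal H\tilde u,\qquad \tilde u(w,b)=\int u(w,b+y)\,d\nu(y).\tag{2}$$
None of these operations increases the rank or the $L^1$ norm. ∎

## 3. Universal approximation with rank one

In this section $Q$ is bounded. For $v\in C_c^\infty(\operatorname{int}Q_s)$, we use the smooth function
$$\sigma_v(z)=\int\sigma(z+b)v(b)\,db.$$

### 3.1. Admissible activation functions

An *exponential polynomial* is a finite sum of terms $cz^ne^{\lambda z}$ with $c,\lambda\in\mathbb C$. Equivalently, it solves a nontrivial homogeneous linear differential equation with constant coefficients.

**Theorem 3.1.**

*(a) If $\sigma$ does not agree almost everywhere on $Q_s$ with an exponential polynomial, then $\mathcal G(\mathcal T_1)$ is dense in $C(X)$.*

*(b) If $\sigma$ agrees almost everywhere on $\mathbb R$ with an exponential polynomial, then $\mathcal G(\mathcal T_r)$ is not dense in $L^2(X)$ for any $r$.*

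Thus rank one is universal on all sufficiently large boxes, or else no rank is universal on any box. For the Heaviside, logistic, and ReLU functions, (a) applies to every $Q$ with $0\in\operatorname{int}Q$.

The first step of the proof refines the differentiation argument of [1]. Storing many functions on separate intervals, as in the third step, is familiar from the theory of universal functions [12] and from [13].

*Proof.* (a) Let $\mathcal C$ be the closure of $\mathcal G(\mathcal T_1)$ in $C(X)$.

*Step 1.* We claim that, for all $g\in C(\mathbb R)$ and $\mu_k\in C_c^\infty(\mathbb R)$,
$$\int g(w\cdot x)\prod_{k=1}^d\mu_k(w_k)\,dw\ \in\ \mathcal C.\tag{3}$$
By the Weierstrass theorem, we may take $g(z)=\sum_{n=0}^Ng_nz^n$. We have $\sigma_v^{(n)}(0)=\langle\sigma^{(n)},v\rangle$ in the sense of distributions. By hypothesis, $\sigma,\sigma',\dots,\sigma^{(N)}$ are linearly independent on $\operatorname{int}Q_s$. Hence there are $v_0,\dots,v_N$ with $\sigma_{v_n}(z)=z^n+O(|z|^{N+1})$ near zero.

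For $v=\sum_ng_n\lambda^{-n}v_n$, it follows that $\sigma_v(\lambda z)=g(z)+O(\lambda)$ on compact sets as $\lambda\to0$. For small $\lambda$, the product $D_\lambda\mu_1\otimes\dots\otimes D_\lambda\mu_d\otimes v$ is supported in $Q$. Its image under $\mathcal G$ converges uniformly to (3).

*Step 2.* Inserting $g(z)=\sum_ja_je^{t_jz}$ into (3) gives
$$\sum_{j=1}^Ja_j\prod_{k=1}^df_k(t_jx_k)\ \in\ \mathcal C\tag{4}$$
with $f_k(z)=\int e^{wz}\mu_k(w)\,dw$. Such functions approximate all linear combinations of real exponentials, and hence all continuous functions, uniformly on compact sets. Therefore (4) holds for arbitrary $f_k\in C(\mathbb R)$.

*Step 3.* The functions
$$F(x)=\sum_{j=1}^Ja_j\prod_{k=1}^d\bigl(1+\phi_{jk}(x_k)\bigr),\qquad \phi_{jk}\in C_c(\mathbb R\setminus\{0\}),$$
form an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, it suffices to show $F\in\mathcal C$.

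Choose $M$ and $\kappa>1$ such that all $\phi_{jk}$ are bounded by $M$ and supported in $\{\kappa^{-1/2}<|z|<\kappa^{1/2}\}$. Let $\delta>0$. Splitting each summand into equal parts, we may assume $|a_j|\le\delta$ without changing $M$ or $\kappa$. Put
$$t_j=\kappa^{2^j},\qquad f_k(z)=1+\sum_{i=1}^J\phi_{ik}(z/t_i).$$
The summands have disjoint supports, so $|f_k|\le1+M$. Moreover, $f_k(t_jx_k)=1+\phi_{jk}(x_k)$ unless $x_k\ne0$ and
$$\bigl|\log_\kappa|x_k|-(2^i-2^j)\bigr|<\tfrac12\quad\text{for some }i\ne j.$$
The integers $2^i-2^j$, $i\neq j$, are pairwise distinct. For given $x$ and $k$, the exception therefore occurs for at most one $j$. At each $x$, the sum (4) thus differs from $F$ in at most $d$ terms, and the error is at most $2d\delta(1+M)^d$. Letting $\delta\to0$ proves (a).

(b) The translates of an exponential polynomial span a space of finite dimension $q$, so that $\sigma(y+z)=\sum_{i=1}^q\alpha_i(y)\beta_i(z)$. Take $y=w_1x_1$ and split $u\in\mathcal T_r$ after its first core. Then $\mathcal Gu$ is a sum of at most $qr$ products $f(x_1)g(x_2,\dots,x_d)$. It is therefore the kernel of a Hilbert–Schmidt operator of rank at most $qr$. These kernels form a closed proper subset of $L^2(X)$. ∎

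**Remark 3.2.** The activation functions $\cos$ and $\exp$ are universal without a rank constraint, but not at any fixed rank. The argument for (b) also applies to the Gaussian radial kernel, which factorizes over the coordinates. The truncated Taylor and Fourier series used for assembly in [6] fall under (b) as well, so at fixed rank their length must grow with the required accuracy.

### 3.2. Training of a single core

Let $\mathcal P$ be the set of tuples $\rho=(\rho_1,\dots,\rho_d)$ of probability densities on $Q_1,\dots,Q_d$. It is complete in the $L^1$ metric. Let $V_\rho$ be the closure in $L^2(X)$ of the linear space
$$\{\mathcal G(\rho_1\otimes\dots\otimes\rho_d\otimes v):\ v\in C_c^\infty(\operatorname{int}Q_s)\}.$$

**Proposition 3.3.** *Let $\sigma$ be the Heaviside or the logistic function. Then $V_\rho=L^2(X)$ for all $\rho$ in a dense $G_\delta$ subset of $\mathcal P$.*

*Proof.* Let $g\in C_c^\infty(\mathbb R)$. We first show that, for small $\lambda$, the function $g(\cdot/\lambda)$ is a locally uniform limit of functions $\sigma_v$. For $\sigma=H$, take $v(b)=\lambda^{-1}g'(-b/\lambda)$. For the logistic function, suppose that a compactly supported measure $\mu$ annihilates all $\sigma_v$. Then $b\mapsto\int\sigma'(z+b)\,d\mu(z)$ vanishes on $Q_s$, and on $\mathbb R$ by analyticity. Since $\int\sigma'=1$, the Fourier transform of $\mu$ vanishes near zero. It is entire, so $\mu=0$, and the Hahn–Banach theorem applies.

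Countably many functions $f(x)=g(\omega\cdot x)$ with $g\in C_c^\infty(\mathbb R)$ span a dense subspace of $L^2(X)$. The sets $\{\rho:\operatorname{dist}(f,V_\rho)<\varepsilon\}$ are open. By Baire's theorem, it remains to show that each of them is dense.

Choose compactly supported probability densities $\mu_k$ concentrated near $\omega_k$ such that the function $\tilde f$ in (3) satisfies $\|f-\tilde f\|_X<\varepsilon$. Given $\rho\in\mathcal P$ and $\delta\in(0,1)$, put $\rho_k'=(1-\delta)\rho_k+\delta D_\lambda\mu_k$. For small $\lambda$, we have $\rho'\in\mathcal P$ and
$$\delta^{-d}\int g(w\cdot x/\lambda)\prod_k\rho_k'(w_k)\,dw\ \in\ V_{\rho'}.$$
Expand the product. The term containing no $\rho_k$ equals $\tilde f$. All other terms tend to zero boundedly at regular points as $\lambda\to0$, because $g$ has compact support. Hence $\operatorname{dist}(f,V_{\rho'})<\varepsilon$ for small $\lambda$, while $\|\rho_k'-\rho_k\|_1\le2\delta$. ∎

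For such $\rho$, the loss has infimum zero for every target already in the linear least-squares problem for the last core.

## 4. Approximation with bounded rank and bounded norm

### 4.1. Sharp rates

**Theorem 4.1.** *Assume (1), let $r\ge1$ and $m>0$, and put $m^*=s/2+d(d-1)$. There are $c,C,R_0>0$, depending only on $d,m,r,X$, such that for $R\ge R_0$*
$$\begin{aligned}
cR^{-m/(m^*-m)}\le{}&E_r(m,R)\le CR^{-m/(m^*-m)}&&\text{if }m<m^*,\\
\exp\bigl(-CR^{2/(2d+1)}\bigr)\le{}&E_r(m,R)\le\exp\bigl(-cR^{2/(2d+1)}\bigr)&&\text{if }m=m^*,\\
&E_r(m,R)=0&&\text{if }m>m^*.
\end{aligned}$$

By Proposition 2.3, it suffices to consider $\mathcal H$. After rescaling $x$ and $w$, we may assume $X\subset\{|x|\le1/2\}$. We write $\mathbb B$ for the unit ball and $I=[-1/2,1/2]$. The constants $c,C$ may change from line to line.

### 4.2. Upper bounds by separation of scales

It is enough to treat $r=1$. Let $\mathcal Z(a)$ be the closure in $L^2(X)$ of
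$$\Bigl\{\mathcal H(u_1\otimes\dots\otimes u_s):\ \int u_k=0,\ \|u_k\|_1\le a\ \text{ for all }k\Bigr\}.$$
Its elements are limits of rank-one networks with $\|u\|_1\le a^s$. Such networks can be added without increasing the rank.

**Proposition 4.2.**

*(a) $\mathcal Z(a)+\mathcal Z(a')\subset\mathcal Z(a+a')$.*

*(b) $\mathcal Hu\in\mathcal Z\bigl(2\|u\|_1^{1/s}\bigr)$ for all $u\in\mathcal T_1$.*

*(c) $g(\omega\cdot x)\in\mathcal Z\bigl(C\|g\|_{H^1(I)}^{1/s}\bigr)$ for all $g\in H^1(I)$ and $|\omega|=1$.*

*Proof.* (a) Let $u_k$ and $u_k'$ be admissible factors for $\mathcal Z(a)$ and $\mathcal Z(a')$. Then the factors $u_k+D_\lambda u_k'$ are admissible for $\mathcal Z(a+a')$. With $x_s=1$, their network equals
$$\sum_{S\subset\{1,\dots,s\}}\int H\Bigl(\sum_{k\in S}x_k\eta_k+\lambda\sum_{k\notin S}x_k\eta_k\Bigr)\prod_{k\in S}u_k(\eta_k)\prod_{k\notin S}u_k'(\eta_k)\,d\eta .$$
The full set $S$ contributes $\mathcal H(\bigotimes u_k)$, and the empty set contributes $\mathcal H(\bigotimes u_k')$. For any other $S$ and regular $x$, the first sum inside $H$ is nonzero almost everywhere. As $\lambda\to0$, the corresponding term therefore converges boundedly to a multiple of $\prod_{k\notin S}\int u_k'=0$.

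(b) Normalize the factors so that $\|u_k\|_1=\|u\|_1^{1/s}$, and let $\beta=1_{[-2,-1]}$. Replacing $u_k$ by $u_k-(\int u_k)D_\lambda\beta$ gives it mean zero and at most doubles its norm.

Do this first for $k=s$. The change in the network tends to zero as $\lambda\to\infty$, because the added biases tend to $-\infty$. Fix a large $\lambda$, and then treat $k=1,\dots,d$ in turn, each with a new $\lambda$. At regular points, the change converges boundedly to
$$-H(-x_k)\prod_{l=1}^s\int u_l ,$$
where the $u_l$ are the current factors. This vanishes because the last factor now has mean zero.

(c) Let $v(b)=g'(-b)$ on $I$, $v=g(-1/2)$ on $(1/2,3/2]$, and $v=0$ elsewhere. Then
$$g(z)=\int H(z+b)v(b)\,db\quad(z\in I),\qquad \|v\|_1+\|v\|_2\le C\|g\|_{H^1(I)}.\tag{5}$$
Apply (b) with $u_s=v$ and probability densities $u_k$ concentrating at $\omega_k$. ∎

We combine this with Petrushev's ridge decomposition and his idea of discretizing it by cubature [14]. Let $d\omega$ be the normalized measure on the unit sphere. Let $G_n$ be the Gegenbauer polynomials for the weight $(1-z^2)^{(d-1)/2}$, scaled so that $G_n(\omega\cdot x)$ has norm one in $L^2(\mathbb B)$. By [14, Section 3], every polynomial $P$ of degree at most $K$ satisfies
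$$P(x)=\int g_\omega(\omega\cdot x)\,d\omega,\qquad g_\omega=\sum_{n\le K}q_nA_n(\omega)G_n,\qquad \|P\|_{L^2(\mathbb B)}^2=\sum_{n\le K}q_n\int A_n^2\,d\omega,\tag{6}$$
where $A_n(\omega)=\int_{\mathbb B}P(x)G_n(\omega\cdot x)\,dx$ and $q_n=\binom{n+d-1}{d-1}$.

**Proposition 4.3.** *If $P$ has degree at most $K$, with $K\ge1$, then $P\in\mathcal Z\bigl(C(K^{m^*}\|P\|_{L^2(\mathbb B)})^{1/s}\bigr)$.*

*Proof.* By the Gegenbauer differential equation, the $G_n'$ are orthogonal for the weight $(1-z^2)^{(d+1)/2}$, with squared norms proportional to $n(n+d)$. Both weights are bounded below on $I$, and $q_n\le CK^{d-1}$. Hence
$$\int\|g_\omega\|_{H^1(I)}^2\,d\omega\le CK^2\sum_nq_n^2\int A_n^2\,d\omega\le CK^{s}\|P\|_{L^2(\mathbb B)}^2.\tag{7}$$

Both $g_\omega(\omega\cdot x)$ and $\|g_\omega\|^2_{H^1(I)}$ are polynomials of degree at most $2K$ in $\omega$. On the sphere, such polynomials form a space of dimension $O(K^{d-1})$. Carathéodory's theorem provides an exact cubature rule with $J\le CK^{d-1}$ nodes $\omega_j$ and positive weights $\lambda_j$ of sum one.

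Thus $P=\sum_j\lambda_jg_{\omega_j}(\omega_j\cdot x)$. By (7) and the Cauchy–Schwarz inequality, the numbers $t_j=\lambda_j\|g_{\omega_j}\|_{H^1(I)}$ satisfy $\sum t_j\le CK^{s/2}\|P\|_{L^2(\mathbb B)}$. The assertion follows from Proposition 4.2 and $\sum t_j^{1/s}\le(J^d\sum t_j)^{1/s}$. ∎

*Proof of the upper bounds in Theorem 4.1.* Let $\|F\|_{H^m(X)}\le1$, and extend $F$ with bounded norm and support in $[-3/4,3/4]^d$. Then $F(\cos\theta_1,\dots,\cos\theta_d)$ has bounded periodic $H^m$ norm. The dyadic blocks of its cosine series give polynomials $P_\ell$ of degree at most $2^\ell$ with
$$F=\sum_{\ell\ge0}P_\ell,\qquad\|P_\ell\|_{L^2(\mathbb B)}\le C2^{-m\ell}a_\ell,\qquad\sum a_\ell^2\le1.$$
The sum over $\ell\le L$ has error at most $C2^{-mL}$. By Propositions 4.2(a) and 4.3, it is a limit of rank-one networks with
$$\|u\|_1\le C\Bigl(\sum_{\ell\le L}\bigl(2^{(m^*-m)\ell}a_\ell\bigr)^{1/s}\Bigr)^s .$$
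In the three cases of the theorem, this is at most $C2^{(m^*-m)L}$, $C(L+1)^{d+1/2}$, and $C$, respectively. In the first two cases, take the largest $L$ for which the bound does not exceed $R$. In the third, let $L\to\infty$. ∎

### 4.3. Lower bounds by counting sign patterns

We test with oscillations of frequency about $K$. On each dyadic scale of $\eta$, a tensor train then has only $O(K)$ effective parameters, so about $K^{d-1}$ scales are needed to match $K^d$ coefficients. Using many scales, however, forces a large norm.

Fix $x^0\in\operatorname{int}X$ and a unit vector $\omega^0$ with nonzero components and $\omega^0\cdot x^0\ne0$. By continuity, there are $\delta\in(0,1/4)$ and $\gamma\in(0,1)$ with the following properties. The closed ball $B$ of radius $\delta$ about $x^0$ lies in $X$, and the conditions
$$w\ne0,\qquad\operatorname{dist}(\omega^0,\mathbb Rw)\le2\delta,\qquad w\cdot x+b=0\ \text{ for some }x\in B\tag{8}$$
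imply $\gamma|b|\le|w_k|\le|b|/\gamma$ for all $k$. All parameters satisfying (8) therefore lie in one of the disjoint product sets
$$W_j=2^jW_0\quad(j\in\mathbb Z),\qquad W_0=\{(w,b):\ 1\le|b|<2,\ \gamma\le|w_k|\le2/\gamma\text{ for all }k\}.$$
Let $M_1\ge M_2\ge\dots$ be the decreasing rearrangement of the masses $\|u\|_{L^1(W_j)}$, and put $\tau_J(u)=\sum_{i>J}M_i$.

**Proposition 4.4.** *Every $u\in\mathcal T_r$ satisfies*
$$\sum_{i\ge0}\bigl(2^{id}\tau_{2^i}(u)\bigr)^{1/s}\le C\|u\|_1^{1/s}.$$

*Proof.* We first show
$$\sum_jM_j^{1/s}\le C\|u\|_1^{1/s}.\tag{9}$$
Write $W_j=\prod_kI_{jk}$. For each $k$, the sets $I_{jk}$ have bounded overlap. If $u=\bigotimes u_k$, Hölder's inequality gives
$$\sum_j\prod_k\|u_k\|_{L^1(I_{jk})}^{1/s}\le\prod_k\Bigl(\sum_j\|u_k\|_{L^1(I_{jk})}\Bigr)^{1/s}\le C\|u\|_1^{1/s}.$$

For general $r$, the entries of each core span a subspace of $L^1(\mathbb R)$ of dimension at most $r^2$. By Auerbach's lemma and the Hahn–Banach theorem, it has a basis of unit vectors whose coordinate functionals are given by functions bounded by one. Expanding in these bases writes $u$ as a sum of at most $r^{2s}$ products, each of norm at most $\|u\|_1$. Subadditivity of $t^{1/s}$ yields (9).

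The rest is a Stechkin-type estimate. Since $\tau_{2^i}\le\sum_{k\ge i}2^kM_{2^k}$ and $d+1=s$, the sum in the assertion is at most
$$\sum_{k\ge0}(2^kM_{2^k})^{1/s}\sum_{i=0}^k2^{id/s}\le C\sum_{k\ge0}2^kM_{2^k}^{1/s}\le C\sum_jM_j^{1/s}.\qquad∎$$

We now construct the test functions. Let $\chi$ be the convolution of $2h^{-d}1_{x^0+[0,h]^d}$ with a smooth probability density. We choose $h$ and the density so that $\operatorname{supp}\chi\subset B$. For large $\ell$, put
$$K=2^\ell,\qquad\Xi_\ell=\{\xi\in(2\pi/h)\mathbb Z^d:\ |\xi-K\omega^0|\le\delta K\},\qquad n=|\Xi_\ell|\asymp K^d.$$
The sets $\Xi_\ell$ are disjoint and lie in the half-space $\xi\cdot\omega^0>0$. The Fourier transform of $\chi$ equals $2$ at zero and vanishes at all other lattice points. Hence the functions $\cos(\xi\cdot x)$, $\xi\in\bigcup_\ell\Xi_\ell$, are orthonormal in $L^2(\chi\,dx)$. By Bessel's inequality,
$$\Lambda_\ell f=\Bigl(\int f(x)\cos(\xi\cdot x)\chi(x)\,dx\Bigr)_{\xi\in\Xi_\ell}\quad\text{satisfies}\quad|\Lambda_\ell f|\le C\|f\|_X.\tag{10}$$
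Moreover,
$$(\Lambda_\ell\mathcal Hu)_\xi=\int\Theta_\xi u\,d\eta,\qquad\Theta_\xi(\eta)=\int H(w\cdot x+b)\cos(\xi\cdot x)\chi(x)\,dx,\tag{11}$$
and $\Theta_\xi$ is positively homogeneous of degree zero.

We use two known results.

* **Entropy** (Siegel and Xu [11]). For each $N\geq1$, the closed absolutely convex hull in $L^2(\mathbb B)$ of the indicator functions of half-spaces is covered by $2^N$ balls of radius $CN^{-s/(2d)}$.
* **Sign patterns** (Warren [15], in the form given in [16]). A list of $n$ real polynomials of degree at most $s$ in $N\le n$ variables has at most $(8esn/N)^N$ sign patterns in $\{-1,0,1\}^n$.

Sign counting was applied to finite sums of ridge functions by Maiorov [17].

**Proposition 4.5.** *There are a power of two $c_0>0$ and, for all large $\ell$, functions*
$$f_\ell=n^{-1/2}\sum_{\xi\in\Xi_\ell}\zeta_\xi\cos(\xi\cdot x),\qquad\zeta_\xi\in\{-1,1\},$$
*with the following property. Let $A>0$, $\ell\ge\ell_0(A)$, $\alpha>0$, and $J_\ell=c_0K^{d-1}$. If $u\in\mathcal T_r$ satisfies*
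$$\|u\|_1\le\alpha K^A\qquad\text{and}\qquad\tau_{J_\ell}(u)\le c_0\alpha K^{s/2},$$
*then $|\Lambda_\ell(\alpha f_\ell-\mathcal Hu)|\ge\alpha/4$.*

*Proof.* By homogeneity, let $\alpha=1$. Split $u=u'+u''+u'''$. Here $u'$ is the restriction to $J_\ell$ sets $W_j$ of largest mass, $u''$ is the restriction to the remaining $W_j$, and $u'''$ is the rest.

*The parts $u'$ and $u'''$.* We have
$$\int_{W_j}\Theta_\xi u\,d\eta=\int_{W_0}\Theta_\xi\,D_{2^{-j}}u\,d\eta .$$
Replace $\Theta_\xi$ on the right by $\tilde\Theta_\xi\in Y_1\otimes\dots\otimes Y_s$ from Proposition A.1. The integral becomes a fixed polynomial of degree at most $s$ in at most $Cr^2K$ variables. These variables are the integrals of the core entries of $D_{2^{-j}}u$ against bases of the spaces $Y_k$.

Summing $J_\ell$ copies with separate variables gives a polynomial map $p\colon\mathbb R^N\to\mathbb R^n$ of degree at most $s$, with $N\le Cr^2KJ_\ell\le Cc_0r^2n$. It depends neither on $u$ nor on the selected scales. By both parts of Proposition A.1, used with exponent $A+d$, there is $y\in\mathbb R^N$ with
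$$|\Lambda_\ell\mathcal H(u'+u''')-p(y)|\le C_{A+d}K^{-A-d}\sqrt n\,\|u\|_1\le\tfrac18\tag{12}$$
for $\ell\ge\ell_0(A)$.

*The part $u''$.* We have $\|u''\|_1\le c_0K^{s/2}$. Apply the entropy bound with $2^{\lfloor n/20\rfloor}$ balls, and then (10). If $c_0$ is small, we obtain a set $Z\subset\mathbb R^n$, independent of $u$, such that
$$|Z|\le2^{n/20},\qquad\operatorname{dist}(\Lambda_\ell\mathcal Hu'',Z)\le Cc_0\le\tfrac18.\tag{13}$$

*Choice of the signs.* For small $c_0$, we also have $N\le n$ and $(8esn/N)^N\le2^{n/20}$. The vectors $z+p(y)$ with $z\in Z$ and $y\in\mathbb R^N$ then have at most $2^{n/10}$ sign patterns. Replace all zeros in these patterns by ones.

By Hoeffding's inequality, a Hamming ball of radius $n/4$ in $\{-1,1\}^n$ has at most $2^ne^{-n/8}$ elements. Since $2^{1/10}<e^{1/8}$, some $\zeta\in\{-1,1\}^n$ differs from every pattern in more than $n/4$ places. In each of these places, $\zeta_\xi(z+p(y))_\xi\le0$. Consequently,
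$$|n^{-1/2}\zeta-z-p(y)|\ge\tfrac12\qquad\text{for all }z\in Z,\ y\in\mathbb R^N.$$
As $\Lambda_\ell f_\ell=n^{-1/2}\zeta$, the assertion follows from (12) and (13). ∎

*Proof of the lower bounds in Theorem 4.1.* Let $A=m^*+1$, and let $\mathcal L$ be a finite set of levels $\ell\ge\ell_0(A)$. Put
$$F=\sum_{\ell\in\mathcal L}\alpha_\ell f_\ell,\qquad\alpha_\ell=c_1|\mathcal L|^{-1/2}2^{-m\ell}.$$
For a fixed small $c_1$, Parseval's identity for $h$-periodic functions gives $\|F\|_{H^m(X)}\le1$. Also, $\Lambda_\ell F=\alpha_\ell\Lambda_\ell f_\ell$.

Suppose that $u\in\mathcal T_r$ satisfies $\|F-\mathcal Hu\|_X\le c_2\min_\ell\alpha_\ell$. For a fixed small $c_2$, (10) gives $|\Lambda_\ell(F-\mathcal Hu)|<\alpha_\ell/4$. By Proposition 4.5, either
$$\|u\|_1>\alpha_\ell2^{(m^*+1)\ell}\quad\text{for some }\ell\in\mathcal L,\tag{14}$$
or $J_\ell^d\,\tau_{J_\ell}(u)>c_0^s\alpha_\ell2^{m^*\ell}$ for all $\ell\in\mathcal L$. The $J_\ell$ are distinct powers of two. In the second case, Proposition 4.4 therefore gives
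$$\|u\|_1\ge c\Bigl(\sum_{\ell\in\mathcal L}(\alpha_\ell2^{m^*\ell})^{1/s}\Bigr)^s.\tag{15}$$

For $m<m^*$, take $\mathcal L=\{\ell\}$. Both (14) and (15) imply $\|u\|_1\ge c2^{(m^*-m)\ell}$. Thus $E_r(m,R)\ge c_1c_22^{-m\ell}$ whenever $R<c2^{(m^*-m)\ell}$.

For $m=m^*$, take $\mathcal L=\{L+1,\dots,2L\}$. Both (14) and (15) imply $\|u\|_1\ge cL^{d+1/2}$. Thus $E_r(m,R)\ge c_1c_2L^{-1/2}2^{-2mL}$ whenever $R<cL^{d+1/2}$.

Choosing the smallest admissible $\ell$ and $L$ completes the proof. ∎

**Remark 4.6.** For $d=2$, the threshold moves from $3/2$ to $7/2$, and for $d=3$ from $2$ to $8$. Without a rank constraint, bounded norm suffices at the threshold itself [5]. With a fixed rank it does not.

### 4.4. Tikhonov regularization

For bounded $Q$, consider the function-data version of the regularized loss of [6],
$$\mathcal J_\varepsilon(u;F)=\|F-\mathcal Gu\|_X^2+\varepsilon\|u\|_2^2 .$$

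**Proposition 4.7.** *Let $Q$ be bounded.*

*(a) If $\sigma=H$ and $m>s/2$, then $\inf_{u\in L^2(Q)}\mathcal J_\varepsilon(u;F)\le C\varepsilon$ whenever $\|F\|_{H^m(X)}\le1$.*

*(b) If $\sigma$ is sigmoidal, then for all $r\geq1$ and $m,\theta>0$ there is $c>0$ such that, for all small $\varepsilon$,*
$$\sup_{\|F\|_{H^m(X)}\le1}\ \inf_{u\in\mathcal T_r}\mathcal J_\varepsilon(u;F)\ge c\,\varepsilon^\theta .$$

*Proof.* (a) Apply (5)–(7) to the polynomials $P_\ell$ of Section 4.2. Since $m>s/2$, we may sum over $\ell$ and obtain
$$F(x)=\int\!\!\int_{-1/2}^{3/2}H(\omega\cdot x+b)\,v(\omega,b)\,db\,d\omega,\qquad\|v\|_2\le C.$$
Replace $(\omega,b)$ inside $H$ by $\eta=\lambda(\omega,b)$, and average over $\lambda\in[\lambda_0,2\lambda_0]$. For small $\lambda_0$, the map $(\lambda,\omega,b)\mapsto\eta$ is an injection into $Q$ whose Jacobian is bounded above and below. Hence $F=\mathcal Gu$ with $\|u\|_2\le C$.

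(b) Let $A=m/\theta$, and let $K=2^\ell$ be the smallest power of two with $K^A\ge\varepsilon^{-1/2}$. Take $F=\alpha f_\ell$ with $\alpha=c_1K^{-m}$. If $\|u\|_2>K^A$, then $\mathcal J_\varepsilon(u;F)\ge1$.

Otherwise, the tensor train $\tilde u$ from (2) satisfies $\|\tilde u\|_1+\|\tilde u\|_2\le CK^A$. Its support is bounded in $w$, so it vanishes on $W_j$ for all $j$ above a fixed index. Its mass on $W_j$ is at most $C2^{js/2}K^A$ by the Cauchy–Schwarz inequality. For large $K$, it follows that
$$\tau_{J_\ell}(\tilde u)\le C2^{-J_\ell}K^A\le c_0\alpha K^{s/2}.$$
Proposition 4.5, with exponent $A+m+1$, and (10) give $\|F-\mathcal Gu\|_X^2\ge c\alpha^2\ge c\varepsilon^\theta$. ∎

## 5. Conclusion and outlook

For the usual ridge kernels, prescribing the tensor rank of a Fredholm network does not limit what it can approximate, because different terms can be stored at different scales of the same factors. For sigmoidal activation functions, using $J$ scales costs a factor $J^d$ in norm, and resolving frequency $K$ requires about $K^{d-1}$ scales. This accounts for the loss of $d(d-1)$ derivatives. The construction suggests combining small ranks with meshes graded towards $\eta=0$ and with an $L^1$ penalty.

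Our results concern best approximation and do not establish convergence of alternating solvers. The constants in Theorem 4.1 depend on $r$, and the sharp trade-off when $r$ and $R$ grow together remains open. So does the analogue of Theorem 4.1 for the ReLU function, for which dilation of the parameter function changes the network.

## Appendix A. Factorization of half-space integrals

We use the notation of Section 4.3.

**Proposition A.1.** *For each $\ell$, there are spaces $Y_1,\dots,Y_s$ of bounded univariate functions on the sides of $W_0$, with $\dim Y_k\le CK$, and functions $\tilde\Theta_\xi\in Y_1\otimes\dots\otimes Y_s$, such that for all $\xi\in\Xi_\ell$ and $A>0$:*

*(a) $|\Theta_\xi|\le C_AK^{-A}$ outside $\bigcup_jW_j$;*

*(b) $|\Theta_\xi-\tilde\Theta_\xi|\le C_AK^{-A}$ on $W_0$.*

*Proof.* (a) Outside $\bigcup_jW_j$, one of the conditions (8) fails. If $w=0$ or the hyperplane misses $B$, put $e=\xi/|\xi|$. Otherwise $\operatorname{dist}(\xi,\mathbb Rw)\ge\delta K$, and we let $e$ be the normalized component of $\xi$ orthogonal to $w$.

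In both cases $|\xi\cdot e|\ge\delta K$, and $H(w\cdot x+b)$ is constant on every segment in $B$ parallel to $e$. Repeated integration by parts in (11) in the direction $e$ gives (a).

(b) Write $x=(x',x_d)$, $w=(w',w_d)$, and $\varphi_\xi(x)=\cos(\xi\cdot x)\chi(x)$. Put
$$y(x',\eta)=-\frac{w'\cdot x'+b}{w_d}.$$
There is $T\ge1$ such that $|y|\le T$ for all $x'\in I^{d-1}$ and $\eta\in W_0$. For $w_d>0$,
$$\Theta_\xi(\eta)=\int_{I^{d-1}}\int_{y(x',\eta)}^T\varphi_\xi(x',x_d)\,dx_d\,dx'.\tag{16}$$
For $w_d<0$, the inner integral runs from $-T$ to $y$.

On $[-T,T]^d$, replace $\chi$ by a best polynomial approximation of degree $K$. By Jackson's theorem, the error is at most $C_AK^{-A}$ for every $A$. Replace $\cos(\xi\cdot x)$ by its Taylor polynomial of degree $C'K$. Since $|\xi|\le2K$, the error is at most $2^{-K}$ for a suitable fixed integer $C'$. The product of the two polynomials has degree $O(K)$ and approximates $\varphi_\xi$ to within $C_AK^{-A}$.

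Inserting this product into (16) defines $\tilde\Theta_\xi$ and proves the error bound. For either sign of $w_d$, the function $\tilde\Theta_\xi$ is a polynomial of degree $O(K)$ in each of $w_1,\dots,w_{d-1}$, $1/w_d$, and $b$. For $k\ne d$, let $Y_k$ consist of the polynomials of this degree. Let $Y_d$ consist of the functions that are such polynomials in $1/w_d$ on each half-line. ∎
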